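\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark*}{Remark}

\newcommand{\vol}{\mathsf{Vol}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\UM}{\mathsf{UM}}
\newcommand{\Halve}{\mathsf{Halve}}
\newcommand{\TM}{\mathsf{TM}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Block}{\mathsf{Block}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Truthful Double Auctions: Trade Volume under\\ Uniform and Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exchange running a double auction usually maximizes the traded volume, either at a uniform price or with dynamic pricing. For a fixed list of orders both problems are solved, and the two optima differ by at most a factor of two. We determine, up to constant factors, how much of the maximum volume can be guaranteed when the orders are chosen strategically. In our model each trader is risk neutral and holds one order with a private limit price and quantity. The orders are drawn independently from known finite distributions, and a trader may misreport the price and understate the quantity. We give a polynomial-time randomized auction with dynamic pricing in which truthful reporting is a Bayes--Nash equilibrium and the expected volume is at least $1/23$ of the expected maximum. Every transaction has one price, lying between the two limit prices, so no subsidy or side payment is used. No such auction can guarantee more than $1/e$. With a uniform price, the best guarantee is $\Theta(1/(1+\ln Q))$, where $Q$ is the largest order quantity. Thus incentives widen the gap between the two kinds of pricing from two to a logarithm, and multiple-quantity orders are responsible. Our auctions do not in general respect price-time priority; the impossibility results hold with or without it.
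\end{abstract}

\section{Introduction}

The call auction of an exchange trades as many units as a single price allows. An exchange that may price each transaction separately can trade up to twice as many. Garg, Raja, Sarswat, and Singh~\cite{GRSS24} give verified algorithms for both objectives, for orders of arbitrary quantity, together with checkers that detect when an exchange falls short of them.

These guarantees concern the orders that are submitted. Traders, however, know the algorithm when they choose their orders. An exchange can pass every check and still leave nearly all of the possible volume untraded, because its own rule has persuaded the traders to hide their limit prices.

In this paper, we ask how much volume an exchange can guarantee relative to the traders' \emph{true} orders, and we answer the question up to constant factors for both kinds of pricing. We keep the notion of a matching from~\cite{GRSS24}: the buyer pays exactly what the seller receives, the price respects both limit prices, and money moves only together with the product.

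We begin with an informal account of the setting.

\subsection{Overview of Strategic Trading}
\label{sec:overview}

Each trader has a true order, consisting of a limit price and a quantity, that only she knows. The orders are independent across traders and their distributions are public. The price and quantity of one order may be correlated. We call this a \emph{market}. Traders are risk neutral, and each submits one order. A trader may misreport her price and may understate her quantity. She cannot overstate it, as is the case when orders must be backed by a deposit. This restriction is vacuous if the quantities are public.

A \emph{mechanism} turns the submitted orders into a random matching. The following notions are central.
\begin{itemize}
\item \textbf{Truthful}: No trader gains in expectation by misreporting, provided the others report their true orders.
\item \textbf{Uniform}: In every output, all transactions have the same price. A mechanism without this restriction uses \emph{dynamic pricing}.
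\item \textbf{The benchmark $\OPT$}: The expected volume of a maximum matching over the true orders.
\end{itemize}
Restricting attention to truthful mechanisms loses nothing. Take any auction, and any Bayes--Nash equilibrium whose outcome is always a matching over the true orders. A mechanism that plays the equilibrium on the traders' behalf is truthful and has the same volume.

A small example shows the difficulty. One buyer and one seller wish to trade one unit. The buyer's limit price is $H+1$, except that with probability $\varepsilon$ it is $2H+1$. The seller's is $H$, except that with probability $\varepsilon$ it is $0$. Here $\varepsilon\le 1/2$ and $\varepsilon H>1$. The true orders are always tradable, so $\OPT=1$. The call auction $\UM$ of~\cite{GRSS24} trades at the ask price, so the seller in effect makes a take-it-or-leave-it offer. With limit price $H$, she earns $1$ by asking $H+1$ and $\varepsilon(H+1)>1$ by asking $2H+1$. Hence trade takes place only when one of the traders has the rare limit price, and the volume is at most $2\varepsilon$. The same happens if the buyer makes the offer.

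The missed trade is worth only $1$ to the two traders, while the other trades are worth more than $\varepsilon H$ in expectation. So a mechanism can realize almost all of the \emph{gains from trade} and almost none of the volume. In particular, the known guarantees for gains from trade do not answer our question.

\subsection{Our Contributions}
\label{sec:contribution}

All the results below are for the model just described, which Section~\ref{sec:prelim} makes precise.

\begin{itemize}
\item \textbf{Dynamic pricing.} Our main result is that incentives cost only a constant factor of the volume. The constant does not depend on the distributions, the number of traders, the prices, or the quantities.

\begin{restatable}[Dynamic Pricing]{theorem}{dynamic}\label{thm:dynamic}
Every market has a truthful mechanism whose expected volume is at least $\OPT/23$. If the distributions are listed explicitly with rational probabilities, the mechanism can be computed and run in expected polynomial time.
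\end{restatable}

To our knowledge, no constant guarantee for volume was known even for one buyer, one seller, and one unit. We solve that case with a rule under which each side faces a random price that its own report cannot move. We then run a copy of the rule for every buyer, seller, and unit of quantity, and use a fixed point to keep each trader from being oversubscribed.

\item \textbf{Uniform pricing.} If all transactions must share one price, we lose a logarithm of the largest quantity. For single-unit orders the guarantee is again a constant.

\begin{restatable}[Uniform Pricing]{theorem}{uniform}\label{thm:uniform}
There is an absolute constant $c>0$ such that every market with quantities at most $Q$ has a truthful uniform mechanism whose expected volume is at least $c\cdot\OPT/(1+\ln Q)$.
\end{restatable}

\item \textbf{Matching limits.} Both guarantees are optimal up to the constant. The logarithm is needed even in a market where truthfulness alone costs nothing and uniformity alone costs nothing.

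\begin{restatable}[Cost of Uniformity]{theorem}{costuniform}\label{thm:costuniform}
For every $Q\ge 1$ there is a market, with one buyer of quantity $Q$ and $Q$ sellers of quantity one, in which $\OPT\ge\ln Q-1$ and every truthful uniform mechanism has expected volume at most $2$. In this market some uniform mechanism attains $\OPT$, and so does some truthful mechanism.
\end{restatable}

\begin{restatable}[Cost of Truthfulness]{theorem}{costtruth}\label{thm:costtruth}
For every $\varepsilon>0$ there is a market with one buyer and one seller, both of quantity one, in which $\OPT>0$ and every truthful mechanism has expected volume at most $(1/e+\varepsilon)\,\OPT$.
\end{restatable}
\end{itemize}

Together, these results change the comparison between the two classes of double auctions in~\cite{GRSS24}. On given orders, dynamic pricing trades at most twice as much as uniform pricing, whatever the quantities. Among truthful mechanisms, the worst-case ratio is $\Theta(1+\ln Q)$.

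Our mechanisms ration orders at random, so their matchings need not be fair in the sense of price-time priority. We do not know whether fairness can be added to Theorem~\ref{thm:dynamic}, nor what the best constant between $1/23$ and $1/e$ is. The proofs in this paper have not been machine checked.

\subsection{Related Work}
\label{sec:related}

Maximum-volume matching for single-unit orders is studied by Zhao, Zhang, Khan, and Perrussel~\cite{ZZKP10} and by Niu and Parsons~\cite{NP13}, and for multiple-quantity orders in~\cite{GRSS24}. The optimality results in these papers take the orders as given. Wurman, Walsh, and Wellman~\cite{WWW98} discuss the incentives of uniform-price rules.

Myerson and Satterthwaite~\cite{MS83} showed that a truthful mechanism without subsidies must in general miss some trades. The later work on approximation is mostly about gains from trade or welfare. Deng, Mao, Sivan, and Wang~\cite{DMSW22} obtained a constant fraction of the gains from trade by letting a random side make the offer. Liu, Qin, Ren, and Wang~\cite{LQRW26} determined the optimal fraction to be $1/2$, and this has been extended to matching markets~\cite{BLWZ26,LQW26} and to multidimensional types~\cite{BCWWX26}. The example above separates that objective from ours. The mechanisms that attain $1/2$ are also required to be individually rational only in expectation, whereas each of our transactions must respect both limit prices.

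The mechanisms of McAfee~\cite{McA92} and of Segal-Halevi, Hassidim, and Aumann~\cite{SHA16} are truthful in dominant strategies and need no distributions, but they may give up one trade. The work closest to ours in its objective is that of Peng~\cite{Peng26}, on uniform-price auctions with an automated market maker. Without distributions, and for a weakened form of dominant-strategy truthfulness, it obtains an $\Omega(1/\log^2 Q)$ fraction of the volume less an additive $O(Q)$. A later paper~\cite{AMM26} studies optimal guarantees in that setting. An additive loss of one order can be the entire volume, as it is in the markets of Theorems~\ref{thm:costuniform} and~\ref{thm:costtruth}. For two traders, dominant strategies essentially force a posted price~\cite{HR87}, and we will see that posted prices guarantee no constant fraction.

We borrow several ideas. Spacing prices by halving quantiles is used in~\cite{DMSW22}, and our choice of prices follows the Vitali covering lemma. Our two-trader rule is ordinally Bayesian incentive compatible in the sense of~\cite{MSen04}. The rounding step is a contention resolution scheme~\cite{CVZ14,LS18}, with its success probabilities equalized as in~\cite{Ala14}. Lemma~\ref{lem:stopping} is the stopping argument of Hoffmann-J{\o}rgensen~\cite{HJ74}. Theorem~\ref{thm:costuniform} is an extreme case of demand reduction~\cite{ACPRW14}, and Theorem~\ref{thm:costtruth} uses a discrete version of the exponential distributions in~\cite{BM16}.

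\subsection*{Organization of the Paper}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:limits} proves the two limits (Theorems~\ref{thm:costuniform} and~\ref{thm:costtruth}). Section~\ref{sec:halve} describes the $\Halve$ procedure for two traders. Section~\ref{sec:dynamic} builds on it to prove Theorem~\ref{thm:dynamic}, and Section~\ref{sec:uniform} proves Theorem~\ref{thm:uniform}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Orders and Matchings}

Prices come from $\PP=\{0,\dots,P\}$ and quantities from $\{0,\dots,Q\}$, where $Q\ge1$. An {\bf order} is a pair consisting of a limit price and a quantity. Quantity zero means that the trader is absent. We index buyers by $i$ and sellers by $j$, and write $\theta_i=(b_i,q_i)$ for a bid and $\theta_j=(a_j,q_j)$ for an ask. The ids and timestamps of~\cite{GRSS24} play no role here.

A {\bf transaction} between $i$ and $j$ has a positive integer quantity and a price $t\in\PP$ with $a_j\le t\le b_i$. A {\bf matching} $M$ is a set of transactions in which no order trades more than its quantity. Its volume $\vol(M)$ is the sum of the transaction quantities. It is {\bf uniform} if all its transactions have the same price.

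\subsection{Markets and Mechanisms}

A {\bf market} specifies, for each trader, a set of orders called her {\bf types} and a probability distribution on this set. Types of probability zero are allowed. The true orders are drawn independently. An expectation conditioned on some traders' orders is always taken over the true orders of the remaining traders. We write $\OPT$ for the expected volume of a maximum matching over the true orders.

A {\bf mechanism} receives one type from each trader and outputs a random matching over the orders received. It is {\bf uniform} if this matching is always uniform. A buyer whose true limit price is $b$ gains $b-t$ for each unit bought at price $t$, and a seller whose true limit price is $a$ gains $t-a$ for each unit sold. Her {\bf utility} is her total gain.

A report is {\bf permitted} for a trader if it is one of her types and its quantity is at most her true quantity. A mechanism is {\bf truthful} if, for every trader and every true type, no permitted report gives a higher expected utility than the true type when all others report truthfully. A truthful report never gives negative utility, by the definition of a transaction. The expected volume of a mechanism is measured under truthful reports.

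\subsection{Demand and Supply}

For an integer $t$, the demand and the supply at $t$ are
\[
D(t)=\sum_i q_i\,\one[b_i\ge t]\qquad\text{and}\qquad S(t)=\sum_j q_j\,\one[a_j\le t].
\]
They are independent random variables. The largest volume of a uniform matching is
\[
V=\max_{t\in\PP}\min\{D(t),S(t)\}.
\]
We also put $m=\max_{t\in\PP}\min\{\E D(t),\E S(t)\}$. The next lemma is a consequence of the demand-supply inequality of~\cite{NP13,GRSS24}.

\begin{lemma}\label{lem:ds}
We have $\OPT\le 2\,\E V$ and $\OPT\le 2m$. Moreover, some $t^*\in\{-1,\dots,P\}$ satisfies $\E S(t^*)\le m$ and $\E D(t^*+1)\le m$.
\end{lemma}

\begin{proof}
Every transaction involves a bid of price at least $t+1$ or an ask of price at most $t$. Hence $\vol(M)\le D(t+1)+S(t)$ for every matching $M$ and integer $t$.

Let $t$ be the largest element of $\{-1,\dots,P\}$ with $S(t)\le V$; it exists since $S(-1)=0$. If $t=P$ then $D(t+1)=0$. Otherwise $S(t+1)>V$, which forces $D(t+1)\le V$. Thus $\vol(M)\le 2V$. The same argument applied to $\E D$ and $\E S$ gives $t^*$, and then $\OPT\le\E D(t^*+1)+\E S(t^*)\le 2m$.
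\end{proof}

\section{Limits of Truthful Mechanisms}
\label{sec:limits}

We start with the two negative results, which show what a mechanism is up against. Consider a truthful mechanism and a buyer whose types have a common quantity and the prices $0,\dots,n$. Let $x(b)$ be her expected traded quantity and $U(b)$ her expected utility when her price is $b$. With price $b+1$ she may report $b$, so $U(b+1)\ge U(b)+x(b)$. Since $U(0)\ge0$,
\begin{equation}\label{eq:rent}
U(b)\ \ge\ \sum_{t<b}x(t).
\end{equation}
Every unit sold to a low bid must therefore be paid for with a discount to all higher bids. A symmetric inequality holds for sellers. A uniform price limits the discount that can be given.

\costuniform*

\begin{proof}
The buyer's price $b$ is uniformly distributed on $\{0,\dots,Q-1\}$. For $k=1,\dots,Q$, seller $k$ has a single type, with price $Q-\lfloor Q/k\rfloor$. For $0\le t<Q$ this price is at most $t$ exactly when $k\le Q/(Q-t)$. Hence $S(t)=\lfloor Q/(Q-t)\rfloor$. A maximum matching has volume $S(b)$, so
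\[
\OPT=\frac1Q\sum_{d=1}^Q\Big\lfloor\frac Qd\Big\rfloor\ \ge\ \ln Q-1 .
\]
Trading these $S(b)$ units at price $b$ is uniform. Trading each of them at its seller's limit price is truthful.

Now take a mechanism that is both truthful and uniform. If it trades at price $t$, the buyer receives at most $S(t)$ units. So $U(Q-1)\le\max_{t<Q}(Q-1-t)S(t)\le Q$. By~\eqref{eq:rent}, $\sum_{t<Q-1}x(t)\le Q$. Also $x(Q-1)\le Q$. The expected volume $\frac1Q\sum_t x(t)$ is therefore at most $2$.
\end{proof}

\costtruth*

\begin{proof}
Fix positive integers $\rho$ and $n$, and let $r=\rho/(1+\rho)$. The prices $b$ and $a$ take values in $\{0,\dots,n\}$, with $\Pr[b\ge t]=r^t$ and $\Pr[a\le t]=r^{n-t}$. Then
\[
\OPT=\Pr[b\ge a]\ \ge\ \sum_{t=1}^n\Pr[a=t]\,r^t=n(1-r)r^n .
\]
Let $W$ be the expected volume of a truthful mechanism. For $t<n$ we have $\Pr[b>t]=\rho\Pr[b=t]$. By~\eqref{eq:rent}, the buyer's expected utility is at least
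\[
\sum_{t<n}x(t)\Pr[b>t]=\rho\sum_{t<n}x(t)\Pr[b=t]\ \ge\ \rho\,(W-r^n).
\]
The same bound holds for the seller. The two utilities add up to $b-a$ when there is a trade and to $0$ otherwise. Therefore
\[
2\rho\,(W-r^n)\ \le\ \rho W+\E\max\{b-a-\rho,0\}.
\]
Conditioning on $a$ shows that $\Pr[b-a\ge d]\le r^d\,\OPT$ for $d\ge0$. So the last expectation is at most $\sum_{d>\rho}r^d\,\OPT=\rho\,r^\rho\,\OPT$. This gives $W\le r^\rho\,\OPT+2r^n$, and hence
\[
\frac W\OPT\ \le\ \Big(\frac{\rho}{1+\rho}\Big)^{\rho}+\frac{2(1+\rho)}{n}.
\]
The first term tends to $1/e$. We choose $\rho$ large and then $n$ large.
\end{proof}

In this last market every posted price trades with probability $r^n$, which is a vanishing fraction of $\OPT$. A good mechanism has to use many prices, and it has to do so without letting either trader steer the price.

\section{The $\Halve$ Procedure}
\label{sec:halve}

In this section one buyer and one seller trade at most one unit. The buyer shows a price $X\in\{-1,\dots,P\}$ and the seller shows a price $Y\in\{0,\dots,P+1\}$, where the values $-1$ and $P+1$ decline every trade. The two are independent, with distributions $g$ and $f$. Put $G(t)=\Pr[X\ge t]$ and $F(t)=\Pr[Y\le t]$, and let
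\[
\kappa=\frac1{4+8\ln2}>\frac1{9.6}.
\]

A {\bf rule} for $(g,f)$ consists of numbers $z(x,y,t),\mu_t,\nu_t\in[0,1]$, for $t\in\PP$ and all possible values $x$ and $y$, with the following properties. We read $z(x,y,t)$ as the probability of trading at price $t$ when $x$ and $y$ are shown.
\begin{enumerate}[label=(R\arabic*)]
\item $\sum_t z(x,y,t)\le1$, and $z(x,y,t)=0$ unless $y\le t\le x$.
\item $\sum_y f(y)\,z(x,y,t)=\mu_t$ for every $x\ge t$.
\item $\sum_x g(x)\,z(x,y,t)=\nu_t$ for every $y\le t$.
\item The probability of trade, $\sum_t\mu_tG(t)$, is at least $\kappa\Pr[X\ge Y]$.
\end{enumerate}
By (R2), the buyer is in effect offered the price $t$ with probability $\mu_t$, and her report only decides which offers she accepts. Her expected utility from showing $x$ is $\sum_{t\le x}\mu_t(b-t)$, which is largest at $x=b$. By (R3) the same holds for the seller. So a rule is already a truthful mechanism with volume at least $\OPT/10$ for two single-unit traders.

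\begin{lemma}\label{lem:rule}
Every pair $(g,f)$ has a rule. The rules for a given pair form a convex set, and the set of all tuples $(g,f,z,\mu,\nu)$ satisfying (R1)--(R4) is compact.
\end{lemma}

The rule is given by Algorithm~\ref{algo:halve}, for distributions of full support. Say that two prices $t,t'$ {\bf clash} if $G(t)/G(t')$ or $F(t)/F(t')$ lies in the open interval $(1/2,2)$. The procedure keeps a set of prices no two of which clash. At a kept price, it splits the traders who accept that price into an eager half and a reluctant half. It then pairs the reluctant half of each side with the eager half of the other.

\begin{algorithm}[H]
\caption{The $\Halve$ Procedure}\label{algo:halve}
\begin{algorithmic}
\Function{$\Halve$}{shown prices $x$, $y$}
\State $T\gets\emptyset$
\For{$t\in\PP$ in nonincreasing order of $G(t)F(t)$}
\State Add $t$ to $T$ if it clashes with no member of $T$.
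\EndFor
\State Draw $u$ uniformly from $(G(x+1),G(x)]$ and $v$ uniformly from $(F(y-1),F(y)]$.
\State Toss a fair coin.
\If{heads, and some $t\in T$ has $G(t)/2<u\le G(t)$ and $v\le F(t)/2$}
\State Trade at price $t$.
\ElsIf{tails, and some $t\in T$ has $F(t)/2<v\le F(t)$ and $u\le G(t)/2$}
\State Trade at price $t$.
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
For fixed $(g,f)$ the conditions are linear, which gives convexity. They are closed conditions on a bounded set of tuples, which gives compactness. The pairs that have a rule therefore form a closed set. So it suffices to treat distributions of full support, and we show that $\Halve$ is a rule for them.

When $x$ and $y$ are drawn from $g$ and $f$, the numbers $u$ and $v$ are independent and uniform on $(0,1]$. Moreover, $x\ge t$ if and only if $u\le G(t)$, and $y\le t$ if and only if $v\le F(t)$. Since members of $T$ do not clash, the intervals $(G(t)/2,G(t)]$ for $t\in T$ are disjoint, and so are the intervals $(F(t)/2,F(t)]$. Thus each branch has at most one candidate price, and (R1) holds.

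Fix $t\in T$ and $u\le G(t)$. If $u>G(t)/2$, a trade at $t$ occurs exactly when the coin shows heads and $v\le F(t)/2$. If $u\le G(t)/2$, it occurs exactly when the coin shows tails and $F(t)/2<v\le F(t)$. In both cases its probability is $F(t)/4$. So (R2) holds with $\mu_t=F(t)/4$, and symmetrically (R3) holds with $\nu_t=G(t)/4$. For $t\notin T$ we have $\mu_t=\nu_t=0$. The probability of trade is
\begin{equation}\label{eq:halvevol}
\frac14\sum_{t\in T}G(t)F(t).
\end{equation}

It remains to prove (R4). The event $X\ge Y$ says that $(u,v)$ lies in the rectangle $(0,G(t)]\times(0,F(t)]$ for some $t\in\PP$. By the choice of $T$, every $t$ clashes with some $t'\in T$, possibly itself, such that $G(t)F(t)\le G(t')F(t')$. If the clash is in $G$, then $G(t)<2G(t')$ and $F(t)\le F(t')G(t')/G(t)<2F(t')$. A clash in $F$ gives the same two bounds. Hence the rectangle of $t$ lies in
\[
\{(u,v):\ 0<u\le2G(t'),\ \ 0<v\le2F(t'),\ \ uv\le G(t')F(t')\}.
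\]
This region has area $\big(1+\int_{1/2}^2 ds/s\big)G(t')F(t')=(1+2\ln2)\,G(t')F(t')$. Summing over $t'\in T$ and comparing with~\eqref{eq:halvevol} gives (R4).
\end{proof}

\section{Dynamic Pricing}
\label{sec:dynamic}

We now turn to general markets. We first let every buyer-seller pair trade on its own, and ask only that no trader is oversubscribed \emph{in expectation}. We then turn this into a matching without disturbing the incentives.

A {\bf plan} assigns a quantity $w_{ij}(\theta_i,\theta_j)$ and a payment $c_{ij}(\theta_i,\theta_j)$, both real numbers, to every buyer $i$, seller $j$, and pair of their types. It must satisfy the following conditions.
\begin{enumerate}[label=(P\arabic*)]
\item $0\le w_{ij}\le\min\{q_i,q_j\}$ and $a_j\,w_{ij}\le c_{ij}\le b_i\,w_{ij}$.
\item $\sum_j\E[w_{ij}\mid\theta_i]\le q_i/3$ for every type of every buyer, and $\sum_i\E[w_{ij}\mid\theta_j]\le q_j/3$ for every type of every seller. We call these sums {\bf loads}.
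\item For a buyer $i$ of true type $(b,q)$, the expression $\sum_j\E[\,b\,w_{ij}-c_{ij}\mid\theta_i\,]$ is maximized, over the permitted reports $\theta_i$, by $(b,q)$. For a seller $j$ of true type $(a,q)$, the same holds for $\sum_i\E[\,c_{ij}-a\,w_{ij}\mid\theta_j\,]$.
\end{enumerate}
The {\bf volume} of the plan is $W=\sum_{i,j}\E\,w_{ij}$. Note that (P1) forces $w_{ij}=0$ when $a_j>b_i$.

\begin{lemma}\label{lem:plan}
Every market has a plan of volume at least $\OPT/15.6$.
\end{lemma}

\begin{lemma}\label{lem:round}
For every plan of volume $W$ there is a truthful mechanism of expected volume $\frac{25}{36}W$. For rational data it runs in expected polynomial time.
\end{lemma}

We first derive the main theorem from these lemmas, and prove them in the next two subsections.

\dynamic*

\begin{proof}
Conditions (P1)--(P3) are linear in $w$ and $c$. The numbers of variables and constraints are polynomial in the total number of types. So a plan of maximum volume can be found by linear programming in polynomial time, even with prices and quantities written in binary. By Lemmas~\ref{lem:plan} and~\ref{lem:round}, the resulting mechanism has expected volume at least $\frac{25}{36}\cdot\OPT/15.6>\OPT/23$ whenever $\OPT>0$.
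\end{proof}

\subsection{Existence of a Good Plan}

We open a {\bf desk} $(i,j,k)$ for each buyer $i$, seller $j$, and $k\in\{1,\dots,Q\}$. Each desk trades at most one unit, using a rule from Section~\ref{sec:halve}. A trader of quantity $q$ takes part in her desks with $k\le q$.

A trader who showed her true price at all these desks might receive far too much. She therefore shades her price until her load is small enough. This leaves her with the best of her offers, which is why the plan will be truthful. But shading changes the distributions seen by the desks, hence their rules, and hence the offers made to everybody else. We resolve this circularity with Kakutani's theorem~\cite{Kak41}: a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with a closed graph and nonempty convex values, has a fixed point.

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Give each type of each trader a {\bf shade} $h\in[0,P+1]$. A trader of that type independently draws an integer $\pi\in\{\lfloor h\rfloor,\lceil h\rceil\}$ with mean $h$. At desk $(i,j,k)$ the two traders show
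\[
X_{ik}=\begin{cases}\max\{b_i-\pi_i,\,-1\}&\text{if }k\le q_i,\\-1&\text{otherwise,}\end{cases}
\qquad
Y_{jk}=\begin{cases}\min\{a_j+\pi_j,\,P+1\}&\text{if }k\le q_j,\\P+1&\text{otherwise.}\end{cases}
\]
These are independent, and their distributions $g_{ik}$ and $f_{jk}$ are continuous functions of the shades.

\medskip\noindent\textbf{Step 1: the fixed point.} Give each desk numbers $(z^{ijk},\mu^{ijk},\nu^{ijk})$ in $[0,1]$. For a type $(b,q)$ of buyer $i$, define
\[
L(h)=\sum_j\sum_{k\le q}\sum_{t\in\PP}\mu^{ijk}_t\,\Pr[\pi\le b-t],
\]
where $\pi$ is drawn with mean $h$. For a type $(a,q)$ of seller $j$, define $L(h)$ in the same way, summing $\nu^{ijk}_t\Pr[\pi\le t-a]$ over $i$, $k\le q$, and $t$. In both cases $L$ is continuous and nonincreasing, and $L(P+1)=0$. Call a shade $h$ {\bf balanced} for the type if
\begin{equation}\label{eq:balance}
L(h)\le q/3\qquad\text{and}\qquad h\cdot\big(q/3-L(h)\big)=0 .
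\end{equation}
If $L(0)<q/3$, the only balanced shade is $0$. Otherwise the balanced shades are the solutions of $L(h)=q/3$, and they form a nonempty interval. Also,~\eqref{eq:balance} is a closed condition on $h$ and the desks' numbers jointly.

A state consists of all the shades and all the desks' numbers, so the states form a box. Map a state to the set of states in which every shade is balanced for the old numbers, and every desk's numbers are a rule for the distributions produced by the old shades. By Lemma~\ref{lem:rule} and the previous paragraph, this correspondence has nonempty convex values and a closed graph. Take a fixed point, and define
\[
w_{ij}(\theta_i,\theta_j)=\sum_{k,t}\E\,z^{ijk}(X_{ik},Y_{jk},t),\qquad
c_{ij}(\theta_i,\theta_j)=\sum_{k,t}t\cdot\E\,z^{ijk}(X_{ik},Y_{jk},t),
\]
where the expectations are over $\pi_i$ and $\pi_j$.

\medskip\noindent\textbf{Step 2: this is a plan.} By (R1), each desk trades at most one unit, and it does so only if $k\le\min\{q_i,q_j\}$ and at a price in $[a_j,b_i]$. This gives (P1). We check (P2) and (P3) for buyers; sellers are symmetric.

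Suppose buyer $i$ reports $(b',q')$ and draws $\pi'$ from the shade of that type. By (R2), desk $(i,j,k)$ sells her a unit at price $t$ with probability
\begin{equation}\label{eq:interim}
x_{jkt}=\mu^{ijk}_t\cdot\one[k\le q']\cdot\Pr[\pi'\le b'-t].
\end{equation}
The sum of these numbers is her load. It equals $L$ at the shade of the reported type, so it is at most $q'/3$. This gives (P2).

Let her true type be $(b,q)$, with shade $h$, and put $p=\lfloor h\rfloor$. For every permitted report, the numbers~\eqref{eq:interim} vanish for $k>q$, lie in $[0,\mu^{ijk}_t]$, and sum to at most $q/3$. So her expected utility satisfies
\[
\sum_{j,k,t}(b-t)\,x_{jkt}
= p\sum_{j,k,t}x_{jkt}+\sum_{j,k,t}(b-t-p)\,x_{jkt}
\ \le\ \frac{pq}3+\sum_{j,\,k\le q,\,t}\max\{b-t-p,0\}\,\mu^{ijk}_t .
\]
The right-hand side does not depend on the report, and the truthful report attains it. Indeed, if $p>0$ then $h>0$, and the load is exactly $q/3$ by~\eqref{eq:balance}. Furthermore $\pi\in\{p,p+1\}$, so for $k\le q$ we have $x_{jkt}=\mu_t^{ijk}$ when $b-t>p$ and $x_{jkt}=0$ when $b-t<p$. This gives (P3).

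\medskip\noindent\textbf{Step 3: the volume.} Draw the true orders and all the $\pi$'s, and let $M$ be a maximum matching over the true orders. The transactions of $M$ that involve a trader with $\pi>0$ have volume at most the total quantity of those traders. Consider a pair $i,j$ with $\pi_i=\pi_j=0$. It trades in $M$ only if $b_i\ge a_j$, and then it trades at most $\min\{q_i,q_j\}=\sum_k\one[X_{ik}\ge Y_{jk}]$ units. Since $\pi>0$ implies $h>0$, taking expectations gives
\[
\OPT\ \le\ \sum_i\E\big[q_i\one[h_i>0]\big]+\sum_j\E\big[q_j\one[h_j>0]\big]+\sum_{i,j,k}\Pr[X_{ik}\ge Y_{jk}],
\]
where $h_i$ and $h_j$ are the shades of the true types.

A type with a positive shade has quantity exactly three times its load. The buyers' expected loads sum to $W$, and so do the sellers'. Hence each of the first two sums is at most $3W$. The desks' probabilities of trade also sum to $W$, so the third sum is at most $W/\kappa$ by (R4). Thus $\OPT\le(6+1/\kappa)W\le15.6\,W$.
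\end{proof}

\subsection{From a Plan to a Matching}

On a particular list of orders, a plan may ask a trader for more than her quantity. Simply dropping the excess would hurt some reports more than others, which would break (P3). The $\TM$ procedure instead shrinks each $w_{ij}$ by a factor whose conditional mean is the same for all reports.

Given the reported orders, put $r_{ij}=w_{ij}/q_i\in[0,1]$, with $r_{ij}=0$ if $q_i=0$. Define
\[
H_{ij}=\int_0^1\prod_{j'\ne j}(1-\tau\,r_{ij'})\,d\tau,\qquad
\alpha_{ij}=\frac56\cdot\frac{H_{ij}}{\E[H_{ij}\mid\theta_i]} .
\]
Define $\beta_{ij}$ symmetrically, from the ratios $w_{i'j}/q_j$ with $i'\ne i$.

\begin{algorithm}[H]
\caption{The $\TM$ Procedure}\label{algo:tm}
\begin{algorithmic}
\Function{$\TM$}{plan $(w,c)$, reported orders}
\State $w'_{ij}\gets w_{ij}\,\alpha_{ij}\,\beta_{ij}$ for all $i,j$.
\State Draw an integer matrix $N\ge0$ with mean $w'$, row sums at most $q_i$, and column sums at most $q_j$.
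\For{each pair with $N_{ij}>0$}
\State Round $c_{ij}/w_{ij}$ at random to an adjacent integer $t$, preserving the mean.
\State Trade $N_{ij}$ units between $i$ and $j$ at price $t$.
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Given $\theta_i$, the numbers $r_{ij'}$ depend on different sellers and are therefore independent. By (P2) their means sum to at most $1/3$. Hence
\[
\E[H_{ij}\mid\theta_i]=\int_0^1\prod_{j'\ne j}\big(1-\tau\,\E[r_{ij'}\mid\theta_i]\big)\,d\tau\ \ge\ \int_0^1\Big(1-\frac\tau3\Big)d\tau=\frac56 .
\]
So $0\le\alpha_{ij}\le H_{ij}\le1$, and likewise $0\le\beta_{ij}\le1$. Differentiating $\prod_j(1-\tau r_{ij})$ with respect to $\tau$ shows that
\[
\sum_j r_{ij}H_{ij}=1-\prod_j(1-r_{ij})\le1 .
\]
Therefore $\sum_jw'_{ij}\le q_i$, and symmetrically $\sum_iw'_{ij}\le q_j$.

The nonnegative matrices with these integer bounds on the row and column sums form a polytope with integer vertices. A rational point of it can be written as a convex combination of vertices in polynomial time~\cite{Sch86}. So $N$ can be drawn as required. If $N_{ij}>0$ then $w_{ij}>0$. By (P1), $c_{ij}/w_{ij}$ then lies between the integers $a_j$ and $b_i$, and so does its rounding. Thus the output is a matching. The factors $\alpha_{ij}$ and $\beta_{ij}$ are quotients of integrals of explicit polynomials, so they too can be computed in polynomial time.

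Now fix any reports $\theta_i$ and $\theta_j$. Then $\alpha_{ij}$ depends only on the other sellers, and $\beta_{ij}$ only on the other buyers. They are independent, and each has mean $5/6$. So the expected quantity and payment between $i$ and $j$ are exactly $\frac{25}{36}w_{ij}$ and $\frac{25}{36}c_{ij}$. Every expected utility is $\frac{25}{36}$ times the corresponding expression in (P3). The mechanism is therefore truthful, and its expected volume is $\frac{25}{36}W$.
\end{proof}

\begin{remark*}
The fixed point is used only in the analysis. An exchange solves a linear program and publishes the plan. A regulator can then verify that the published mechanism is truthful for the stated distributions by checking the linear inequalities (P1)--(P3).

The proof also never uses that a trader has the same limit price for all counterparties. Theorem~\ref{thm:dynamic} remains true if a type lists one limit price per counterparty, or if some pairs are forbidden to trade. At each desk one uses the price for that counterparty, and one omits the forbidden pairs.
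\end{remark*}

\section{Uniform Pricing}
\label{sec:uniform}

We use two uniform mechanisms. The first posts a price, and suits markets where the volume comes from many orders. The second executes a single large transaction. We then show that one of them is within a logarithmic factor of $\OPT$.

For an integer $\lambda\ge1$, let $p(\lambda)=\Pr[V\ge\lambda]$. Let $\hat p(\lambda)$ be the probability that some bid and some ask satisfy $b_i\ge a_j$ and $\min\{q_i,q_j\}\ge\lambda$. Put
\[
\Phi=\max_{t\in\PP}\ \E\min\{D(t),S(t)\},\qquad\Psi=\max_{\lambda\ge1}\ \lambda\,\hat p(\lambda).
\]

\subsection{The $\Post$ and $\Block$ Procedures}

The procedure $\Post(t)$ considers the units demanded and supplied at price $t$. It chooses $\min\{D(t),S(t)\}$ of them uniformly at random on each side, and trades them at price $t$.

\begin{lemma}\label{lem:post}
$\Post(t)$ is truthful and uniform. For some $t$ its expected volume is $\Phi$.
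\end{lemma}

\begin{proof}
A buyer's reported price only decides whether she takes part. If she does, with quantity $q'>0$, and the other buyers demand $D'$, she receives $q'\min\{1,S(t)/(q'+D')\}$ units in expectation. This is nondecreasing in $q'$. So it is optimal to take part with her full quantity if $b\ge t$, and to stay out otherwise. Sellers are symmetric. The volume is $\min\{D(t),S(t)\}$.
\end{proof}

\begin{lemma}\label{lem:block}
For every integer $\lambda\ge1$ there is a truthful mechanism $\Block(\lambda)$ that makes at most one transaction and has expected volume at least $\frac3{256}\lambda\,\hat p(\lambda)$.
\end{lemma}

\begin{proof}
Assume $\hat p(\lambda)>0$. Replace every quantity $q$ by $\one[q\ge\lambda]$. This gives a market with quantities at most one, and it maps permitted reports to permitted reports. The benchmark of the new market is at least $\hat p(\lambda)$, so by Lemma~\ref{lem:plan} it has a plan of volume $W\ge\hat p(\lambda)/16$. Multiply $w$ and $c$ by $\min\{3/4,\,1/(4W)\}$. This preserves (P1) and (P3). Afterwards every load is at most $1/4$, and the volume lies between $\frac3{64}\hat p(\lambda)$ and $1/4$.

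Given the reports, let each pair $(i,j)$ \emph{propose} independently with probability $w_{ij}$. Let $\rho_{ij}(\theta_i,\theta_j)$ be the probability, conditioned on $\theta_i$ and $\theta_j$, that no other pair proposes. The other pairs containing $i$ make at most $1/4$ proposals in expectation. So do the other pairs containing $j$, and so do the pairs containing neither. Hence $\rho_{ij}\ge1/4$.

If $(i,j)$ is the only pair to propose, then with probability $1/(4\rho_{ij})$ it trades $\lambda$ units, at the price $c_{ij}/w_{ij}$ rounded as in $\TM$. Otherwise nothing is traded. Conditioned on $\theta_i$ and $\theta_j$, the pair trades with probability exactly $w_{ij}/4$. So all expected utilities, and the expected volume, are $\lambda/4$ times those of the scaled plan.
\end{proof}

\subsection{The Volume Guarantee}

The main step is that, at every scale, the optimal uniform volume is accounted for by these two mechanisms.

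\begin{lemma}\label{lem:scale}
Let $K=144\,\Phi+6\,\Psi$. Then $\lambda\,p(\lambda)\le K$ for every $\lambda\in\{1,3,9,\dots\}$.
\end{lemma}

We also need two facts about independent sums.

\begin{lemma}\label{lem:stopping}
Let $Z=Z_1+\dots+Z_n$, where the $Z_k\in[0,Q]$ are independent, and let $\lambda>0$. Then
\begin{enumerate}[label=(\alph*)]
\item $\Pr[Z\ge3\lambda]\le\Pr[\max_kZ_k\ge\lambda]+\Pr[Z\ge\lambda]^2$,
\item $\E\big[Z\,\one[Z\ge\lambda]\big]\le(\lambda+Q+\E Z)\Pr[Z\ge\lambda]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_k$ be the event that $k$ is the first index with $Z_1+\dots+Z_k\ge\lambda$. These events partition the event $Z\ge\lambda$. The remainder $R_k=Z_{k+1}+\dots+Z_n$ is independent of $E_k$ and is at most $Z$. On $E_k$ we have $Z<\lambda+Z_k+R_k$. For (a), note that $Z\ge3\lambda$ and $Z_k<\lambda$ then force $R_k\ge\lambda$. For (b), use $Z_k\le Q$ and $\E R_k\le\E Z$. In both cases, sum over $k$.
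\end{proof}

Let $b^\lambda$ be the largest $t\in\PP$ with $D(t)\ge\lambda$, or $-\infty$ if there is none. Let $a^\lambda$ be the smallest $t\in\PP$ with $S(t)\ge\lambda$, or $+\infty$ if there is none. Then $V\ge\lambda$ if and only if $b^\lambda\ge a^\lambda$. We set $D(+\infty)=S(-\infty)=0$.

We first prove the theorem assuming Lemma~\ref{lem:scale}, whose proof comes afterwards.

\uniform*

\begin{proof}
By Lemmas~\ref{lem:post} and~\ref{lem:block}, the best of the mechanisms $\Post(t)$ and $\Block(\lambda)$ has expected volume at least $\max\{\Phi,\frac3{256}\Psi\}\ge K/656$. So it suffices to show that
\begin{equation}\label{eq:goal}
\OPT\le(16+4\log_3Q)\,K .
\end{equation}

\noindent\textbf{Case $m>Q$.} Choose $t$ with $\E D(t)\ge m$ and $\E S(t)\ge m$. Let $Z$ be either $D(t)$ or $S(t)$. It is a sum of independent terms in $[0,Q]$, so $\E Z^2\le(\E Z)^2+Q\,\E Z\le2(\E Z)^2$. The Paley--Zygmund inequality gives $\Pr[Z\ge\E Z/2]\ge(\E Z)^2/(4\,\E Z^2)\ge1/8$. As demand and supply are independent, $\Phi\ge m/128$. By Lemma~\ref{lem:ds}, $\OPT\le2m\le256\,\Phi\le2K$.

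\medskip\noindent\textbf{Case $m\le Q$.} Let $J=\lfloor\log_3Q\rfloor$ and $\Lambda=3^{J+1}>Q$. By Lemma~\ref{lem:scale},
\begin{equation}\label{eq:body}
\E\min\{V,\Lambda-1\}=\sum_{\lambda=1}^{\Lambda-1}p(\lambda)\ \le\ \sum_{\ell=0}^J2\cdot3^\ell\,p(3^\ell)\ \le\ 2(J+1)K .
\end{equation}

For larger volumes, take $t^*$ from Lemma~\ref{lem:ds}, and put $T=\max\{a^\Lambda,t^*+1\}$ and $T'=\min\{b^\Lambda,t^*\}$. Suppose that $V\ge\Lambda$ and that $V$ is attained at the price $t$, so that $a^\Lambda\le t\le b^\Lambda$. If $t>t^*$, then $T\le t$ and $D(T)\ge V$. If $t\le t^*$, then $T'\ge t$ and $S(T')\ge V$. Hence
\[
V\,\one[V\ge\Lambda]\ \le\ D(T)\,\one[D(T)\ge\Lambda]+S(T')\,\one[S(T')\ge\Lambda].
\]
The price $T$ depends only on the asks, and $\E D(t)\le m$ for every $t>t^*$. Condition on $T$ and apply Lemma~\ref{lem:stopping}(b), noting that $\Lambda+Q+m\le3\Lambda$. The first term then has expectation at most $3\Lambda\Pr[D(T)\ge\Lambda]$. Since $T\ge a^\Lambda$, the event $D(T)\ge\Lambda$ implies $V\ge\Lambda$. So this expectation is at most $3\Lambda\,p(\Lambda)\le3K$. The second term is symmetric.

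Together with~\eqref{eq:body}, this gives $\E V\le(2J+8)K$. Now~\eqref{eq:goal} follows from $\OPT\le2\,\E V$.
\end{proof}

It remains to prove the lemma that we assumed. The idea is that, at a given price, a large demand is either common or rare. If it is common, a posted price captures it. If it is rare, it almost always comes from one large order.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Fix an integer $\lambda\ge1$. Let $\hat b$ be the highest price of a bid with quantity at least $\lambda$, and $\hat a$ the lowest price of such an ask, with the values $-\infty$ and $+\infty$ if there is none. Then $\hat b\le b^\lambda$ and $\hat p(\lambda)=\Pr[\hat b\ge\hat a]$.

Let $t_0$ be the largest $t\in\PP$ with $\Pr[b^\lambda\ge t]\ge1/12$, or $-\infty$ if there is none. If $t_0$ is finite, then $\Phi\ge\lambda\Pr[b^\lambda\ge t_0]\Pr[a^\lambda\le t_0]$. In either case
\begin{equation}\label{eq:common}
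\Pr[a^\lambda\le t_0]\le12\,\Phi/\lambda .
\end{equation}
For a price $t>t_0$, Lemma~\ref{lem:stopping}(a) applied to $D(t)$ gives
\begin{equation}\label{eq:rare}
\Pr[b^{3\lambda}\ge t]\ \le\ \Pr[\hat b\ge t]+\tfrac1{12}\Pr[b^\lambda\ge t].
\end{equation}
Let $T\in\PP\cup\{+\infty\}$ be any function of the asks with $T\ge a^\lambda$. We use~\eqref{eq:common} for the event $T\le t_0$, and~\eqref{eq:rare} for each value of $T$ above $t_0$. Since $\Pr[b^\lambda\ge T]\le p(\lambda)$, we obtain
\begin{equation}\label{eq:bids}
\Pr[b^{3\lambda}\ge T]\ \le\ 12\,\Phi/\lambda+\Pr[\hat b\ge T]+p(\lambda)/12 .
\end{equation}
Symmetrically, for any function $T'\in\PP\cup\{-\infty\}$ of the bids with $T'\le b^\lambda$,
\begin{equation}\label{eq:asks}
\Pr[a^{3\lambda}\le T']\ \le\ 12\,\Phi/\lambda+\Pr[\hat a\le T']+p(\lambda)/12 .
\end{equation}
Apply~\eqref{eq:bids} with $T=a^{3\lambda}$, and bound its middle term by~\eqref{eq:asks} with $T'=\hat b$. This gives $p(3\lambda)\le24\,\Phi/\lambda+\hat p(\lambda)+p(\lambda)/6$. Multiplying by $3\lambda$,
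\[
3\lambda\,p(3\lambda)\ \le\ 72\,\Phi+3\,\Psi+\tfrac12\lambda\,p(\lambda)\ =\ \tfrac12\big(K+\lambda\,p(\lambda)\big).
\]
Since $p(1)=\hat p(1)\le\Psi\le K$, the lemma follows by induction.
\end{proof}

\end{document}
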